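# Sharper Worst-Case Bounds for Best-Cost, First-Fit and Greedy Track Heuristics in Busy Time Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the busy time minimization problem (BTMP), jobs with fixed time windows are assigned to identical servers so that the total power-on time is as small as possible. We study the standard heuristics for unit-size instances, where a server executes at most $g$ jobs at a time. Martinovic and Strasdat showed that their best-cost heuristic, which processes the jobs by starting time, has an unbounded worst-case ratio. We prove that no online heuristic using this order, even a randomized one, has a ratio below the trivial value $g$. If the jobs are sorted by non-increasing length instead, the best-cost rule has ratio at most $7$, and at most $11$ for arbitrary job sizes under a capacity constraint. As our main contribution, we obtain the bound $(7g-4)/(2g-1)<7/2$ on unit-size instances for a capped version of this rule and for the length-sorted first-fit heuristic. For the latter, the best previous bound was $4$, and the known lower bound is $3$. Finally, we show that the factor $3$ of the greedy track heuristic is asymptotically tight, as $g\to\infty$, for unit-size jobs with fixed time windows.

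*Keywords:* Cutting and Packing, Busy Time Minimization, Temporal Bin Packing, Worst-Case Analysis, Heuristics

## 1. Introduction

An instance of the *busy time minimization problem (BTMP)* consists of

- *items (jobs)* $i\in I=\{1,\dots,n\}$ with size $c_i$ and time window $[s_i,e_i)$, and
- an unlimited supply of identical *servers (bins)* of capacity $C$.

The items have to be distributed among the servers without exceeding the capacity at any time. A server is *busy* whenever one of its items is active, and the sum of the busy times is to be minimized. Unless stated otherwise, we treat *unit-size instances*, where $c_i=1$ and $C=g$ for an integer $g\ge 2$.

This case is already $\mathcal{NP}$-hard for $g=2$, see [10]. It admits 2-approximations [1, 6], see also [3], and an approximation scheme for every fixed $g$ [4]. We do not improve on these algorithms. Our subject is the worst-case behavior of the simple heuristics discussed by Martinovic and Strasdat [7], for which three matters have remained unsettled.

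- The best-cost heuristic BCH-T performed best in the experiments of [7], but its ratio is unbounded [7, Theorem 11]. No guarantee is given there for its length-sorted counterpart BCH-L.
- Flammini et al. [5] placed the ratio of the length-sorted first-fit heuristic FF-L between $3$ and $4$. The question is raised again in [3] and [7], and $4$ is still the bound quoted in [4]. An upper bound of $3$ was claimed in [9], but the argument is refuted in [7, Remark 9].
- The greedy track heuristic GTH has ratio at most $3$. For fixed time windows, the examples in [3] only reach $2$, and tightness is listed as open in [7].

In Sect. 3, we extend [7, Theorem 11] from one heuristic to all randomized online heuristics that receive the items by starting time, with the exact constant $g$. In Sect. 4, we show that sorting by length removes this obstacle for the best-cost rule. That section also contains our main result, a bound below $7/2$ for FF-L and for a capped best-cost heuristic. Sect. 5 settles the ratio of GTH. The following table refers to unit-size instances.

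| Heuristic | Previously known | This article |
|---|---|---|
| online, by starting time | BCH-T unbounded [7]; for deterministic rules see also [2, 8] | at least $g$, also with randomization |
| BCH-L | no bound in [7] | at most $7$ |
| capped BCH-L | (new) | less than $7/2$ for each $g$ |
| FF-L | between $3$ and $4$ [5] | less than $7/2$ for each $g$ |
| GTH | between $2$ and $3$ [3] | supremum over $g$ equal to $3$ |

For FF-L, we halve the gap but do not close it.

## 2. Preliminaries

### 2.1. Notation and Basic Observations

We write $J_i:=[s_i,e_i)$ and $d_i:=e_i-s_i>0$, and we call $\widehat J_i:=[s_i-d_i,e_i+d_i)$ the *tripled window* of item $i$. For a subset of the time axis, $|\cdot|$ denotes its measure. For $I'\subseteq I$, let $\operatorname{len}(I'):=\sum_{i\in I'}d_i$. Moreover, we set
$$H:=\bigcup_{i\in I}J_i,\qquad S:=|H|.$$
In a given schedule, $k(i)$ is the server of item $i$, and $I^{(k)}$ is the set of items on server $k$. The optimal value of a unit-size instance $E$ satisfies
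$$OPT(E)\ge S,\qquad OPT(E)\ge \operatorname{len}(I)/g. \tag{1}$$
No schedule costs more than $\operatorname{len}(I)$, so every heuristic has ratio at most $g$.

**Lemma 1.** *Let $d_j\ge d_i$ and $J_j\cap J_i\neq\emptyset$. Then $J_j$ contains $s_i$ or $e_i$, and $J_i\subseteq\widehat J_j$.*

*Proof.* If $s_j\le s_i$, then $s_i\in J_j$. Otherwise $s_i<s_j<e_i$ and $e_j>s_i+d_i=e_i$, so $e_i\in J_j$. The inclusion holds because every point of $J_i$ has distance less than $d_i\le d_j$ from a point of $J_j$. □

### 2.2. An Overview of Heuristics from the Literature

The *first-fit* rule puts the current item on the lowest-indexed server that can accommodate it. The *best-cost* rule selects, among the open servers that can accommodate it, one whose busy time increases least. Both rules open a new server only if no open one is feasible. The suffix T means that the items are sorted by non-decreasing starting time, and L that they are sorted by non-increasing length. This gives FF-T, FF-L, BCH-T and BCH-L. Our upper bounds hold for any tie-breaking.

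A *track* is a set of items with pairwise disjoint windows. GTH repeatedly removes a track of maximum total length. The first $g$ tracks form the first server, the next $g$ tracks form the second, and so on.

**Theorem 2** (see [3, 5, 7])**.** *Over all unit-size instances, the worst-case ratio is unbounded for BCH-T, lies between $3$ and $4$ for FF-L, and lies between $2$ and $3$ for GTH.*

## 3. Heuristics Sorting by Starting Times

**Definition 1.** *A heuristic is called* online *if it receives the items in order of their starting times and assigns each item irrevocably before seeing the next one. It knows the full window of the current item and may use random decisions.*

BCH-T and FF-T are online. For deterministic online algorithms, Shalom et al. [8] proved a lower bound of $g$ in their model. Azar and Vainstein [2] obtained an unbounded lower bound for items arriving by starting time. From [2] we borrow the idea of releasing items of geometrically growing lengths and stopping at a suitable one. The nested construction below makes this idea work against randomization without any loss in the constant.

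**Theorem 3.** *Let $g\ge2$ and $\varepsilon>0$. For every randomized online heuristic $A$, there is a unit-size instance $E$ with parallelism $g$ and pairwise distinct starting times such that*
$$\mathbb E[A(E)]\ge(g-\varepsilon)\cdot OPT(E).$$

*Proof.* Fix an integer $M\ge4$, and put $Q:=g^2M$ and $\delta_p:=Q\,M^{Q(g-p)+1}$ for $p=1,\dots,g$. The instance is built from *rounds*, each of which produces one *key item*. A round of level $p$ has $p-1$ previously presented key items as its *ancestors*. The construction consists of one round of level $1$ at time $0$. A round of level $p$ at time $\tau$ has two steps.

- *Selecting the key item.* Consider $Q$ candidates with windows
$$[\tau+q,\ \tau+q+\delta_pM^{q-1}),\qquad q=1,\dots,Q.$$
Let $\pi_q$ be the probability that $A$ puts candidate $q$ on a server holding an ancestor, if all candidates are presented after the items constructed so far. There are fewer than $g$ such servers. Each takes at most $g$ candidates, since all candidates contain $\tau+Q$. Hence $\sum_q\pi_q\le g^2$, and some $q$ satisfies $\pi_q\le1/M$. For the smallest such $q$, we add candidates $1,\dots,q$ to the instance and declare candidate $q$ the key item.
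- *Filling the key item.* If $p<g$, let $[\sigma,\sigma+d)$ be the window of the key item and set $\tau':=\sigma$. As long as $\tau'+Q+\delta_p/M\le\sigma+d$, perform a complete round of level $p+1$ at time $\tau'$, and then move $\tau'$ to the end of its key item. The ancestors of these rounds are the current key item and its ancestors.

The instance depends on $A$, but not on its random outcomes. Since $A$ is online, omitting the later candidates does not change $\pi_q$.

Candidates of level $p+1$ have length at most $\delta_{p+1}M^{Q-1}=\delta_p/M$. Thus the key items of the rounds started in the second step, called *children*, are disjoint subintervals of $[\sigma,\sigma+d)$. Consequently, the starting times increase strictly, and two key items overlap only if one is an ancestor of the other.

Each child has length at least $QM$ and is preceded by a gap of length at most $Q$. These gaps therefore sum to at most $d/M$. The final gap is shorter than $Q+\delta_p/M\le2d/M$. Hence the children have total length at least $(1-3/M)d$. If $D$ is the length of the key item of level $1$, then the key items of any one level have total length between $(1-3/M)^{g-1}D$ and $D$.

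We now compare the two objective values.

- All key items fit on one server with busy time $D$. The other items of a round have total length at most $1/(M-1)$ times the length of its key item. Giving each of them its own server yields
$$OPT(E)\le D+\frac{gD}{M-1}.$$
- Call a key item *separated* if $A$ puts it on a server holding none of its ancestors. This has probability at least $1-1/M$. Separated key items on a common server are disjoint, so
$$\mathbb E[A(E)]\ge\Bigl(1-\frac1M\Bigr)\,g\,\Bigl(1-\frac3M\Bigr)^{g-1}D.$$

The quotient of the two bounds tends to $g$ as $M\to\infty$. □

**Remark 4.** *Together with (1), this shows that every online heuristic has worst-case ratio exactly $g$. Very different item lengths are unavoidable here: if the quotient of the largest and smallest length is $\mu$, a ratio of $O(\sqrt{\log\mu})$ can be achieved online [2].*

## 4. Heuristics Sorting by Length

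### 4.1. Index-Bounded Schedules

For $i\in I$, we define
$$\Gamma(i):=\{j\in I: d_j\ge d_i,\ J_j\cap J_i\ne\emptyset\},\qquad \kappa(i):=\Bigl\lceil\frac{|\Gamma(i)|}{g}\Bigr\rceil .$$
Note that $i\in\Gamma(i)$.

**Definition 2.** *A schedule on the servers $1,2,\dots$ is* index-bounded *if $k(i)\le\kappa(i)$ holds for all $i\in I$.*

The best-cost rule can be restricted to such schedules as follows.

**Algorithm 1** Capped BCH-L for Busy Time Minimization

> **Input:** Unit-size instance with items sorted by non-increasing length.
>
> 1: **for** $i\in I$ **do**
>
> 2: Among the servers $1,\dots,\kappa(i)$, empty or not, that can accommodate $i$, choose one whose busy time increases least, and assign $i$ to it.
>
> 3: **end for**
>
> **Output:** an index-bounded schedule.

**Lemma 5.** *Alg. 1 is well-defined, and FF-L also produces an index-bounded schedule.*

*Proof.* When item $i$ is processed, all items already assigned are at least as long. A server that cannot accommodate $i$ therefore holds at least $g$ items of $\Gamma(i)\setminus\{i\}$. There are at most $(|\Gamma(i)|-1)/g<\kappa(i)$ such servers, so one of the servers $1,\dots,\kappa(i)$ is feasible. □

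### 4.2. An Upper Bound Below 7/2

Fix an index-bounded schedule with total busy time $z$. For $t\in H$, let $v(t)$ be the lowest-numbered item active at time $t$ on the highest-indexed server that is busy at $t$. The function $v$ is piecewise constant. At most $k(v(t))$ servers are busy at $t$, so
$$z\le\int_H\kappa(v(t))\,dt. \tag{2}$$

We estimate this integral in two ways. The first estimate is essentially the argument of [5], and it gives the factor $4$ only when $S$ is close to $OPT(E)$. The second one is new and is strongest in exactly that situation. It distributes $\Gamma(i)$ over the servers of an optimal schedule.

Fix an optimal schedule with item sets $O_k$. After splitting servers at idle times, we may assume that server $k$ is busy on a single interval $B_k=[a_k,b_k)$. Then $OPT(E)=\sum_k|B_k|$. We put
$$h_k(i):=\Bigl\lceil\frac{|\Gamma(i)\cap O_k|}{g}\Bigr\rceil,\qquad\text{so that}\qquad \kappa(i)\le\sum_kh_k(i). \tag{3}$$

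**Lemma 6.** *For every item $i$ and every server $k$ of the optimal schedule, the following holds.*

*(a) $h_k(i)$ is at most the number of points of $\{s_i,e_i\}$ that lie in $B_k$.*

*(b) $h_k(i)\cdot d_i\le|B_k|$.*

*(c) $\int_Hh_k(v(t))\,dt\le4|B_k|$.*

*Proof.* (a) By Lemma 1, every item of $\Gamma(i)\cap O_k$ is active at $s_i$ or at $e_i$. At either point, at most $g$ items of $O_k$ are active, and none if the point lies outside $B_k$.

(b) By (a), we have $h_k(i)\le 2$. If $h_k(i)=1$, then $B_k$ contains a window of length at least $d_i$. If $h_k(i)=2$, then $\Gamma(i)\cap O_k$ has more than $g$ items, so their windows have no common point. Since finitely many pairwise intersecting intervals have a common point, two of these windows are disjoint. Hence $|B_k|\ge2d_i$.

(c) Let $i=v(t)$. If $h_k(i)\ge1$, then (a) and (b) give $t\in[a_k-|B_k|,\,b_k+|B_k|)$, an interval of length $3|B_k|$. If $h_k(i)=2$, then (a) gives $t\in B_k$. Adding the two measures proves the claim. □

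The next lemma replaces the factor $4$ by $3$, on average, for a set of servers covering the whole time horizon. Choose an inclusion-minimal set of servers of the optimal schedule whose intervals cover $H$, and number them $1,\dots,r$ by increasing $a_k$.

**Lemma 7.** *We have*
$$\sum_{k=1}^r\int_Hh_k(v(t))\,dt\le3\sum_{k=1}^r|B_k|.$$

*Proof.* By minimality, none of the intervals $B_1,\dots,B_r$ is contained in the union of the others. Hence $a_1<\dots<a_r$, $b_1<\dots<b_r$ and $b_k\le a_{k+2}$. In particular, no point lies in three of these intervals. The possibly empty overlaps $Z_k:=B_k\cap B_{k+1}$, $1\le k<r$, are thus pairwise disjoint and ordered from left to right. With $Z:=\bigcup_kZ_k$, we have
$$\sum_{k=1}^r|B_k|=S+|Z|. \tag{4}$$

By Lemma 6(a), the integer $\sum_{k=1}^rh_k(v(t))$ is at most $4$. Let $X$ be the set of all $t\in H$ where it equals $4$. The left-hand side of the claim is at most $3S+|X|$. In view of (4), it suffices to prove
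$$|X\setminus Z|\le2|Z|. \tag{5}$$

Let $t\in X\setminus Z$ and $i=v(t)$. Both $s_i$ and $e_i$ must lie in two of the intervals, and Lemma 6(a) must hold with equality for all $k\le r$. Thus $s_i\in Z_p$ and $e_i\in Z_q$ for some $p\le q$. Since $p=q$ would imply $t\in Z_p$, we have $p<q$. We call a pair $(p,q)$ arising in this way *critical*, and we denote by
$$G_{pq}:=[b_p,a_{q+1})$$
the interval between $Z_p$ and $Z_q$. Then $t\in G_{pq}\setminus Z$ and $G_{pq}\subseteq J_i$.

Now consider the intervals $B_{p+1},\dots,B_q$. Exactly one of them contains $s_i$, and exactly one contains $e_i$. Equality in Lemma 6(a) gives $\sum_{k=p+1}^qh_k(i)=2$, so Lemma 6(b) implies
$$\sum_{k=p+1}^q|B_k|\ge2d_i\ge2|G_{pq}|. \tag{6}$$
These intervals lie in $Z_p\cup G_{pq}\cup Z_q$, and they are the only intervals of the cover that meet $G_{pq}\subseteq H$. They cover $Z_p$, $Z_q$ and $G_{pq}\setminus Z$ once, and $G_{pq}\cap Z$ twice. Therefore
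$$\sum_{k=p+1}^q|B_k|=|Z_p|+|Z_q|+2|G_{pq}|-|G_{pq}\setminus Z|.$$
Comparing this with (6), we obtain for every critical pair
$$|G_{pq}\setminus Z|\le|Z_p|+|Z_q|. \tag{7}$$

Call a critical pair *maximal* if its index range $[p,q]$ is not properly contained in that of another critical pair. Enlarging the index range enlarges $G_{pq}$, so the sets $G_{pq}\setminus Z$ of the maximal pairs cover $X\setminus Z$. Distinct maximal pairs differ in both entries. Hence, when (7) is summed over the maximal pairs, each $|Z_k|$ appears at most twice. This proves (5). □

**Theorem 8.** *Let $E$ be a unit-size instance with parallelism $g$. The total busy time $z$ of any index-bounded schedule satisfies*
$$z\le3\,OPT(E)+\min\Bigl\{\Bigl(1-\frac1g\Bigr)S,\ OPT(E)-S\Bigr\}\le\frac{7g-4}{2g-1}\,OPT(E)<\frac72\,OPT(E).$$
*In particular, this holds for FF-L and for Alg. 1.*

*Proof.* If $j\in\Gamma(v(t))$, then $t\in\widehat J_j$ by Lemma 1. Hence $\int_H|\Gamma(v(t))|\,dt\le3\operatorname{len}(I)$. From $\kappa(i)\le(|\Gamma(i)|+g-1)/g$, (2) and (1), we get
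$$z\le3\,OPT(E)+\Bigl(1-\frac1g\Bigr)S. \tag{8}$$

Next, let $W:=\sum_{k=1}^r|B_k|\ge S$. We insert (3) into (2), apply Lemma 7 to the servers of the cover, and apply Lemma 6(c) to all other servers. This gives
$$z\le3W+4\bigl(OPT(E)-W\bigr)\le4\,OPT(E)-S. \tag{9}$$

Together, (8) and (9) are the first inequality of the theorem. Adding $1-1/g$ times (9) to (8) eliminates $S$ and leaves $(2-1/g)\,z\le(7-4/g)\,OPT(E)$. The statement about the two heuristics follows from Lemma 5. □

**Remark 9.** *The guarantee of Theorem 8 tends to $3$ both when $S/OPT(E)\to0$ and when $S/OPT(E)\to1$. Any sequence of instances keeping the ratio of FF-L bounded away from $3$ from above must therefore stay away from both extremes.*

### 4.3. The Unmodified Best-Cost Heuristic

BCH-L may prefer a server of large index, so Theorem 8 does not apply to it. Its ratio is nevertheless bounded.

**Theorem 10.** *For every unit-size instance, we have*
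$$BCH\text{-}L(E)\le4S+\frac{3}{g}\operatorname{len}(I)\le7\,OPT(E).$$
*For arbitrary sizes $0<c_i\le C$, with the capacity as the only restriction on a server, we have $BCH\text{-}L(E)\le11\,OPT(E)$.*

*Proof.* Let $U_i$ be the part of $J_i$ on which server $k(i)$ was idle just before receiving item $i$. The total busy time is $\sum_i|U_i|$, and the sets $U_i$ belonging to one server are disjoint.

At the moment item $i$ is processed, every maximal busy interval of a server has length at least $d_i$. As in Lemma 1, such an interval contains $s_i$ or $e_i$ if it meets $J_i$. Hence a nonempty $U_i$ is an interval $[x_i,y_i)$. We call $i$ *left-attached* if $x_i>s_i$, and *right-attached* if $y_i<e_i$. Once $i$ has been assigned, its server is busy on $[x_i-d_i,e_i)$ in the former case, and on $[s_i,y_i+d_i)$ in the latter. The two properties divide the items with $U_i\ne\emptyset$ into four types.

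We first treat the unit-size case. Let $N_k$ be the union of the windows $J_i$ of all items $i$ that server $k$ could not accommodate when $i$ was processed. By Lemma 1, each point of $N_k$ lies in the tripled windows of at least $g$ items of $I^{(k)}$. Thus $|N_k|\le3\operatorname{len}(I^{(k)})/g$, and
$$\sum_i|U_i\cap N_{k(i)}|\le\sum_k|N_k|\le\frac3g\operatorname{len}(I). \tag{10}$$

We claim that the sets $U_i\setminus N_{k(i)}$ of items of the same type are pairwise disjoint. Suppose that $t$ belongs to these sets for two items $i$ and $j$ of the same type, with $i$ processed first. Since $t\in J_j$ and $t\notin N_{k(i)}$, server $k(i)$ could accommodate $j$. Let $\gamma$ be the busy time that $j$ would have added there. From $d_j\le d_i$ and $x_i\le t<y_i$, we get $s_j>x_i-d_i$ and $e_j<y_i+d_i$. We distinguish the four types.

- If both items are unattached, then $\gamma<d_j=|U_j|$, because $J_i$ and $J_j$ overlap.
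- If both are only left-attached, then $\gamma\le\max\{0,e_j-e_i\}<e_j-t\le|U_j|$.
- If both are only right-attached, then $\gamma\le\max\{0,s_i-s_j\}\le t-s_j<|U_j|$.
- If both are attached on both sides, then $\gamma=0<|U_j|$.

Each case contradicts the best-cost choice for $j$. Hence $\sum_i|U_i\setminus N_{k(i)}|\le4S$, and (10) and (1) complete the unit-size case.

For arbitrary sizes, call item $i$ *narrow* if $c_i\le C/2$. Two overlapping items that are not narrow cannot share a server, so all such items have total length at most $OPT(E)$. We apply the above argument to the narrow items and define $N_k$ by narrow items only. A server that cannot accommodate a narrow item $i$ carries a load greater than $C/2$ at some point of $J_i$. By Lemma 1, each point of $N_k$ then lies in the tripled windows of items of $I^{(k)}$ with total size greater than $C/2$. It follows that
$$\sum_k|N_k|\le\frac6C\sum_{i\in I}c_id_i\le6\,OPT(E).$$
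The disjointness claim for the narrow items is proved as before. The three contributions add up to at most $(1+6+4)\,OPT(E)$. □

## 5. The Greedy Track Heuristic

In the following instance, the first $2g$ tracks take roughly every second window of a long chain. Each track switches parity at one position. These positions are spread evenly, so that one copy of every window is left over for further servers.

**Theorem 11.** *For every odd $g\ge5$, there is a unit-size instance $E$ with parallelism $g$ such that, for any tie-breaking,*
$$\frac{GTH(E)}{OPT(E)}\ge\frac{3g-5}{g+17}.$$
*Hence the supremum of the ratio of GTH over all unit-size instances with fixed time windows is $3$.*

*Proof.* Let $\nu:=g-1=2m$ and $\delta:=1/(\nu+2)$. The construction uses

- $g$ copies of each *slot* $P_k:=[k,k+1+\delta)$, $k=1,\dots,\nu$,
- $g-1$ copies of each of the *inner windows* $R:=[-1,1+\delta)$ and $R':=[\nu+1,\nu+3+\delta)$,
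- $g+1$ copies of each of the *outer windows* $F:=[-3,0)$ and $F':=[\nu+2,\nu+5)$.

In the list $F,R,P_1,\dots,P_\nu,R',F'$, consecutive windows overlap. All other pairs have distance at least $1-\delta$.

For $q=0,\dots,\nu$, let $\mathcal T_q$ consist of the existing slots among
$$\dots,P_{q-3},P_{q-1},\ P_{q+2},P_{q+4},\dots$$
together with $F,F'$ if $q$ is even, and with $R,R'$ if $q$ is odd. For even $q$, there are $m$ slots in $\mathcal T_q$. For odd $q$, there are $m-1$, and neither $P_1$ nor $P_\nu$ is among them. Thus every $\mathcal T_q$ is a track.

Slot $P_k$ occurs in $\mathcal T_q$ exactly for $q\in\{k+1,k+3,\dots\}\cup\{k-2,k-4,\dots\}$. This set contains
$$\lceil(\nu-k)/2\rceil+\lfloor k/2\rfloor=m$$
values of $\{0,\dots,\nu\}$. Consequently, the $2g$ tracks
$$\mathcal T_0,\mathcal T_0,\mathcal T_2,\mathcal T_2,\dots,\mathcal T_\nu,\mathcal T_\nu,\quad\mathcal T_1,\mathcal T_1,\mathcal T_3,\mathcal T_3,\dots,\mathcal T_{\nu-1},\mathcal T_{\nu-1} \tag{12}$$
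can be formed from distinct copies. They use all inner and outer items and $2m=g-1$ copies of every slot.

Each track in (12) has maximum length among the items remaining at its turn.

- Any track contains at most one item from each of the pairs $\{F,R\}$, $\{P_1,P_2\},\dots,\{P_{\nu-1},P_\nu\}$, $\{R',F'\}$. Its length is therefore at most $6+m(1+\delta)$, which is attained for even $q$.
- After the first $g+1$ tracks, no outer item is left. The pairs $\{R,P_1\}$, $\{P_2,P_3\},\dots,\{P_{\nu-2},P_{\nu-1}\}$, $\{P_\nu,R'\}$ then give the bound $2(2+\delta)+(m-1)(1+\delta)$, which is attained for odd $q$.

To exclude other choices, we increase the ending time of every item of the $\ell$-th track in (12) by $\eta^\ell$. Here $0<\eta<1/n$ is so small that the overlap relation and all strict inequalities between track lengths are preserved. Let the $\ell$-th track have $u$ items, so that it gains $u\eta^\ell$. Any other track available at step $\ell$ with the same unperturbed length omits one of these $u$ items. It thus gains at most $(u-1)\eta^\ell+n\eta^{\ell+1}<u\eta^\ell$. Hence GTH selects exactly the tracks (12) in its first $2g$ steps.

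Let us now compute the two objective values.

- The first server of GTH receives $\mathcal T_0$ and $\mathcal T_\nu$, so it holds a copy of every slot. The second receives $\mathcal T_1$ and $\mathcal T_{\nu-1}$, so it holds $P_2,\dots,P_{\nu-1}$. One copy of every slot remains for further servers. This gives
$$GTH(E)\ge\nu+(\nu-2)+\nu=3g-5.$$
- A feasible schedule uses one server per slot, one per inner window and two per outer window. Without the perturbation, it costs
$$\nu(1+\delta)+2(2+\delta)+12=g+16.$$
The perturbation adds at most $n\eta<1$, so $OPT(E)\le g+17$.

The quotient tends to $3$ as $g\to\infty$, and the matching upper bound is part of Theorem 2. □

## 6. Conclusions

On unit-size instances, the unbounded ratio of BCH-T is shared by every online heuristic, even a randomized one. After sorting by length, the best-cost rule has a constant ratio. Both its capped version and FF-L stay below $7/2$, whereas the factor $3$ of GTH cannot be improved uniformly in $g$.

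The exact ratio of FF-L remains open and now lies between $3$ and $7/2$. We do not claim that the constants $7$ and $11$ for BCH-L are tight, and we have not tested Alg. 1 numerically.
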